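# How Many Fairness Constraints Does It Take to Recover From Intersectional Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum & Stangl, and later Sharma & Deshpande, proved that maximizing accuracy on biased data under an equal opportunity constraint can return the Bayes optimal classifier of the unbiased data. Their theorems concern two disjoint groups. With $k$ overlapping groups the biases compound. The direct extension then needs a constraint for each of $2^k$ cells, most of which a sample never sees.

We determine how much intersectional fairness recovery requires. Let any number of under-representation and label bias stages act on any number of overlapping groups, and let each example pass through intact with probability at least $\rho$. We prove that equal opportunity on intersections of $O(\log(1/\rho))$ groups reduces the entire bias to one global shift of the decision threshold, up to a small error, on every data distribution. If the Bayes optimal classifier is fair, this gives exact recovery under Massart noise. When the bias acts only on positive examples, the required order has a sharp threshold at $\frac12\ln(1/\rho)$. Given a classification oracle, recovery from samples takes time $k^{O(\log(1/\rho))}$. Up to a constant factor in the exponent, this is optimal among statistical query algorithms, and among all algorithms if sparse noisy parities are hard. If the Bayes optimal classifier is not assumed fair, recovery is NP-hard for constant $\rho$, even when the data determine that classifier uniquely.

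## 1 Introduction

Blum & Stangl [3] gave a reason to impose fairness that appeals to accuracy alone. Suppose that examples from a disadvantaged group are dropped or mislabeled before training. Under two inequalities on the parameters, the most accurate equal opportunity classifier on the corrupted data is the Bayes optimal classifier on the original data. Sharma & Deshpande [18] asked how far this phenomenon reaches. They treated Massart noise, reject options, general hypothesis classes, and pipelines in which bias is applied repeatedly.

Both papers have one disadvantaged group. In an actual pipeline, one stage may discriminate by gender, another by age, and a third by place of birth. Each combination of memberships then suffers its own bias. Constraining all combinations is statistically hopeless when almost every training example is alone in its cell. Constraining the groups one at a time is feasible, but it can fail to recover. So the two-group theory does not say whether its conclusion survives in this setting.

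We show that it survives, and we determine its cost. Say that a classifier is *fair of order $r$* if it has the same true positive rate on every intersection of at most $r$ groups. The order needed for recovery is bounded independently of the number of groups, their correlations and the length of the pipeline. It is logarithmic in the severity of the bias.

The reason is that the Lagrange multipliers of the order-$r$ constraints form a polynomial of degree $r$ in the group memberships. Recovery occurs exactly when such a polynomial can follow the distortion of the odds. A pipeline distorts the odds by a positive combination of exponentials, and exponentials have low-degree approximations in relative error. Conversely, a pipeline can be programmed to hide a parity of $\Omega(\log(1/\rho))$ attributes. This gives lower bounds for recovery methods that do not use constraints at all. Our results are organized as follows.

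- Section 3 defines bias pipelines on overlapping groups and computes their effect on the odds.
- Section 4 characterizes which families of equal opportunity constraints recover from which biases (Theorem 2).
- Section 5 shows that logarithmic order reduces any pipeline to a threshold shift, for arbitrary distributions (Theorem 3). It derives exact recovery (Corollary 4) and shows that the order $\frac12\ln(1/\rho)$ is sharp (Theorem 5).
- Section 6 gives a finite-sample algorithm for any hypothesis class that contains the Bayes optimal classifier (Theorem 6).
- Section 7 proves matching lower bounds for other methods (Theorem 7), and NP-hardness when the fairness assumption is removed (Theorem 8).

## 2 Related Work

The closest results are those of [3, 18]. Their recovery theorems for equal opportunity [5] under i.i.d. and Massart noise are the case $k=1$ of Theorem 2. Our starting point is the observation in [18] that bias acts on the regression function by linear fractional maps, which compose. Maity et al. [12] characterize recovery from subpopulation shift by a normal cone condition. Theorem 2 is a duality statement of the same kind that also allows label bias. Our main contribution lies in the quantitative results that follow it. Jiang & Nachum [6] correct label bias by reweighting, under a model in which the bias has an exponential form matched to the constraints.

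Fairness for overlapping groups is studied in [8, 22]. In particular, Yang et al. [22] describe optimal fair classifiers through multipliers that add across groups. Mehrotra et al. [13] show that non-intersectional constraints can fail to undo compounded implicit bias in subset selection. Kim et al. [9] show that multicalibration protects against the shifts that its test functions can express. We know of no earlier bound on the order of intersections needed for recovery.

Our algorithm follows the reductions approach of Agarwal et al. [1]. Pairing polynomial approximation with lower bounds from parities is a familiar pattern in agnostic learning [2, 7, 10]. The constant $\frac12$ comes from the theory of weighted polynomial approximation [14, 17]. We give direct proofs of the two approximation facts that we need.

## 3 Data Bias Models & Fair Classification with Overlapping Groups

Let $(X,A,Y)\sim D$, where $X$ is a feature vector, $Y\in\{0,1\}$, and $A\in\{0,1\}^k$ records membership in $k$ groups. A *cell* is a value of $A$ with positive probability. We assume that every cell contains positive examples. Write $\eta=\Pr(Y=1\mid X,A)$, and let $h^*=\mathbb I(\eta\ge 1/2)$ be the Bayes optimal classifier. Classifiers may be randomized, so they are functions of $(X,A)$ with values in $[0,1]$. We identify classifiers that agree almost surely.

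For $\delta\in(0,1/2)$, the distribution has *Massart noise $\delta$* if $\eta\notin(\delta,1-\delta)$ almost surely. It is a *Blum–Stangl distribution* if $\eta\in\{\delta,1-\delta\}$ and $h^*$ accepts the same fraction of every cell, strictly between $0$ and $1$. We put $R=(1-\delta)/\delta$.

### 3.1 Odds on Biased Data

A *pipeline* is a finite sequence of stages. Stage $t$ has a target group $j_t$ and parameters $\beta_{p,t},\beta_{n,t}\in(0,1]$ and $\nu_t\in[0,1)$. It applies the bias model of [3] to the members of that group:

- An example currently labeled $1$ survives with probability $\beta_{p,t}$, and is then relabeled $0$ with probability $\nu_t$.
- An example currently labeled $0$ survives with probability $\beta_{n,t}$.

A group may be targeted many times. The learner knows neither the stages nor their order.

In cell $a$, let $\pi(a)$ and $f(a)$ be the probabilities that a true positive comes out with label $1$ and with label $0$, respectively. Let $s(a)$ be the probability that a true negative survives. The surviving examples $(X,A,\tilde Y)$ have distribution $\tilde D$. With respect to the law of $(X,A)$ under $D$, its positive and negative parts have densities

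$$\frac{\pi\eta}{N}\qquad\text{and}\qquad\frac{f\eta+s(1-\eta)}{N},\tag{1}$$

where $N\le1$ is the overall survival probability. We write $\mathbb E$ for expectation under $D$, $\tilde{\mathbb E}$ for expectation under $\tilde D$, and $\mathbb E_+$ for expectation under $\tilde D$ given $\tilde Y=1$.

A pipeline is *$\rho$-bounded* if $\pi(a),s(a)\ge\rho$ in every cell. It is *one-sided* if every $\beta_{n,t}$ equals $1$, so that only positives are dropped or mislabeled. Throughout, $L=\max\{4,\ln(1/\rho)\}$. The *odds* of a point are the probability of label $0$ divided by the probability of label $1$.

**Proposition 1.** *A pipeline changes the odds $o$ of a point in cell $a$ to $F(a)+C(a)\,o$, where $F=f/\pi$ and $C=s/\pi$. Define*

$$c_t=\frac{\beta_{n,t}}{\beta_{p,t}(1-\nu_t)},\qquad g_t=\frac{\nu_t}{1-\nu_t},\qquad \ell_t(a)=\sum_{u>t}a_{j_u}\ln c_u .$$

*Then*

$$C(a)=e^{\ell_0(a)},\qquad F(a)=\sum_{t\ge1} g_t\,a_{j_t}\,e^{\ell_t(a)}.$$

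*If the pipeline is $\rho$-bounded, every $\ell_t$ lies in $[-L,L]$ on every cell. If it is also one-sided, every $\ell_t$ lies in $[0,L]$.*

The proof is in Appendix A.1.

### 3.2 Fair Classification on Biased Data

Let $V$ be a linear space of functions on the cells that contains the constants. A classifier $h$ is *$V$-fair* if

$$\mathbb E_+[v(A)\,h]=\mathbb E_+[v(A)]\;\mathbb E_+[h]\qquad\text{for all }v\in V.$$

When $V$ is spanned by indicators of subpopulations, this is equal opportunity on $\tilde D$ for those subpopulations. Fairness of order $r$ corresponds to the space $V_r$ of polynomials of degree at most $r$, whose dimension is at most $(k+1)^r$.

We call $h$ *fully fair* if its true positive rate under $D$ is the same in every cell. By (1), the bias does not change the true positive rate within a cell. Hence a fully fair classifier is $V$-fair for every $V$. As in [3, 18], our recovery results assume that $h^*$ is fair on the original distribution, which here means fully fair. Every Blum–Stangl distribution has this property.

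The learner maximizes

$$J_w(h)=\tilde{\mathbb E}\big[(w\tilde Y-(1-\tilde Y))\,h\big].$$

Unless stated otherwise $w=1$, in which case $J_w$ is the accuracy on $\tilde D$ minus a constant. Define

$$\kappa=\frac{\mathbb E[(w\pi-f)\eta]}{\mathbb E[s\eta]},\qquad \theta=\frac1{1+\kappa}.$$

When $\kappa>0$, we call $\theta$ the *effective threshold*. By (1), $\mathbb E_+[F+\kappa C]=w$. With no bias and $w=1$, we have $\theta=1/2$.

## 4 Characterizing Recovery for Arbitrary Families of Constraints

We say that $V$ *recovers* $h^*$ if $h^*$ is the unique most accurate $V$-fair classifier on $\tilde D$. The next theorem allows any cell-dependent $\pi,s>0$ and $f\ge0$, whether or not they come from a pipeline.

**Theorem 2.** *Let $D$ have Massart noise $\delta$, and let $h^*$ be fully fair. Then $V$ recovers $h^*$ if some $P\in V$ satisfies*

$$\mathbb E_+[P]=1\qquad\text{and}\qquad F+C/R<P<F+RC\quad\text{on every cell}.\tag{2}$$

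*For Blum–Stangl distributions this condition is also necessary.*

The proof is in Appendix A.2. If $V$ contains all functions, then (2) is solvable exactly when $1/R<\kappa<R$, that is, when

$$\delta<\theta<1-\delta.\tag{3}$$

For a single disadvantaged group of mass $\alpha$ and equal base rates,

$$\kappa=\frac{1-\alpha+\alpha\beta_p(1-2\nu)}{1-\alpha+\alpha\beta_n},$$

and (3) is the pair of inequalities in [3, 18].

**Remark.** Suppose one stage with $\beta_p,\beta_n<1$ is repeated on a single group. Then $\kappa\to1$, so recovery holds at every sufficiently large horizon. Section 7.1 of [18] reaches the opposite conclusion because it holds the Lagrange multiplier fixed as the horizon grows.

**Remark.** For general biases, the required order grows with $k$. Take a Blum–Stangl distribution with $\delta=1/4$ and all $2^k$ cells. Let positives survive with probability $1/27$ whenever $A\ne0$. Then (2) forces $1/3<P(0)<3$, and $9<P<81$ elsewhere. Such a polynomial has degree $\Omega(\sqrt k)$ [16]. The next section shows that this growth cannot occur for pipelines.

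## 5 Recovering from Compounded Bias with Low-Order Constraints

### 5.1 Logarithmic Order Is Sufficient and Necessary

The following theorem makes no assumption on the label noise or on the fairness of $h^*$.

**Theorem 3.** *For every $\rho$ and every $\xi\in(0,1/2]$ there is an order*

$$r=O\big(L+\ln(1/\xi)\big)$$

*with the following property. Take any $k$, any distribution $D$, any $\rho$-bounded pipeline, and any $w$ with $\kappa>0$. Then there is a function $\Delta(X,A)$ with $|\Delta|\le\xi$ such that every classifier $h$ that is fair of order $r$ satisfies*

$$\theta N\,J_w(h)=\mathbb E\big[s(A)\,(\eta-\theta+\Delta)\,h\big].\tag{4}$$

*For one-sided pipelines one may take $r=L/2+O\big(\sqrt L\,\ln(L/\xi)\big)$.*

Without constraints, the biased objective applies a different threshold to $\eta$ in each cell. By (4), on fair classifiers it coincides with an objective that applies nearly the same threshold $\theta$ everywhere.

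**Corollary 4.** *In the setting of Theorem 3, let $h^*$ be fully fair. Let $\mathcal H$ be any class that contains $h^*$, and let $\tilde h$ maximize $J_w$ among the members of $\mathcal H$ that are fair of order $r$.*

*(a) If $D$ has Massart noise $\delta$ and $\delta+\xi<\theta<1-\delta-\xi$, then $\tilde h=h^*$.*

*(b) For arbitrary $D$, with $\gamma=|\theta-1/2|+\xi$,*

$$\mathbb E|\tilde h-h^*|\le(1+1/\rho)\,\Pr\big(|\eta-1/2|\le2\gamma\big).$$

Part (a) covers the whole region (3) in which all $2^k$ constraints succeed, up to the slack $\xi$. A smaller order can fail even in the middle of that region.

**Theorem 5.** *Fix $\delta,\gamma\in(0,1/2)$ and $\alpha\in(0,1)$. For every sufficiently small $\rho$, and every $k$ large enough in terms of these parameters, there are a Blum–Stangl distribution and a one-sided $\rho$-bounded pipeline with the following properties.*

1. *A fraction $1-\alpha$ of the population belongs to no group, and $1/2\le\theta\le1/(2-\alpha)$.*
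2. *Some classifier $h$ that is fair of order $\lfloor(1/2-\gamma)\ln(1/\rho)\rfloor$ is strictly more accurate than $h^*$ on $\tilde D$.*
3. *In every cell $a\neq0$, this $h$ disagrees with $h^*$ with probability at least $\delta/2$.*

Thus, for one-sided pipelines and fixed slack, the worst-case order needed for recovery is $(1/2+o(1))\ln(1/\rho)$. Appendix A.3 contains the proofs.

### 5.2 Proof Sketches

On $V$-fair classifiers, the weight $w$ on observed positives can be replaced by any $P\in V$ of mean $w$ without changing the objective. The choice $P=F+\kappa C$ would give the threshold $\theta$ in every cell. By Proposition 1, $F$ and $C$ are sums of exponentials with nonnegative coefficients. Relative error does not accumulate in such a sum, which is why the number of stages does not matter.

It therefore suffices to approximate $e^x$ in relative error on an interval of length $W$. This takes degree $(1/2+o(1))W$. Below that degree, a separating functional tells us in which cells to raise or lower the true positive rate, and this gives Theorem 5.

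## 6 Recovery from Finite Samples for Arbitrary Distributions and Hypothesis Classes

Let $\mathcal H$ be a class of binary classifiers with VC dimension $d\ge1$. An *oracle* for $\mathcal H$ takes weighted labeled examples and returns a member of $\mathcal H$ with the least weighted error. Our algorithm maximizes the empirical version of $J_w$ minus a penalty for violating fairness of order $r$.

**Theorem 6.** *Let the pipeline be $\rho$-bounded, and let $h^*\in\mathcal H$ be fully fair. There is an algorithm that draws $n$ samples from $\tilde D$, uses $\mathrm{poly}(n,k)$ time and oracle calls, and has the following guarantees with probability at least $0.9$.*

*(a) Suppose $D$ has Massart noise $\delta$ and $\delta+2\xi\le\theta\le1-\delta-2\xi$. With $r$ as in Theorem 3 and*

$$n=O\!\left(\frac{d+(k+1)^r}{\rho^6\xi^2\epsilon^2}\right),$$

*the algorithm returns a mixture $\hat h$ of members of $\mathcal H$ with $\mathbb E|\hat h-h^*|\le\epsilon$.*

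*(b) Let $D$ be arbitrary, with no condition on $\theta$. With $n=d\cdot(k+1)^{O(\log(2/(\rho\epsilon)))}$, the algorithm returns a list of $O(1/(\rho^3\epsilon))$ mixtures. One of them has error on $D$ within $\epsilon$ of the Bayes error.*

The proof is in Appendix A.4. In part (b), Hoeffding's inequality shows that $O(\epsilon^{-2}\log(2/(\rho\epsilon)))$ unbiased examples suffice to select a classifier with excess error $2\epsilon$ from the list. This number is independent of $k$ and $d$. Some such information is needed in general, because a stage that drops positives from the whole population cannot be detected from $\tilde D$.

## 7 Limits on Recovery by Any Method

For constant $\xi$ and $\epsilon$, Theorem 6(a) takes time $(k+1)^{O(\log(1/\rho))}\mathrm{poly}(d)$. One might hope to do better by designing other constraints, or by estimating the pipeline and inverting it. The next theorem limits both approaches.

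In the *$m$-sparse noisy parity problem*, one receives pairs $(a,b)$ with $a$ uniform in $\{0,1\}^k$ and $b\in\{\pm1\}$. The task is to distinguish two cases:

- $\mathbb E[b\mid a]=0$;
- $\mathbb E[b\mid a]=\chi_S(a)/2$ for an unknown set $S$ of size $m$, where $\chi_S(a)=(-1)^{\sum_{i\in S}a_i}$.

For $m\le\log k$, the known algorithms take time $k^{\Theta(m)}$ (see [19]), and it is a standard conjecture that $k^{\Omega(m)}$ is necessary.

**Theorem 7.** *For all $1\le m\le k$, there is a family of instances with $2k$ groups and $e^{-11m}$-bounded pipelines such that the following holds. Each instance has a Blum–Stangl distribution with $\delta=1/4$ and $\theta=1/2$, and its $h^*$ lies in one fixed class of two classifiers. Say that an algorithm succeeds if, on every instance, it outputs $\hat h$ with $\mathbb E|\hat h-h^*|\le1/20$ with probability at least $2/3$.*

1. *A space $V$ that recovers $h^*$ on every instance has dimension at least $\frac12\binom km$.*
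2. *A successful algorithm that accesses $\tilde D$ through statistical queries of tolerance $\tau$ makes at least $\frac{\tau^2}{6}\binom km$ queries.*
3. *Any successful algorithm with running time $T$, including the time to evaluate $\hat h$, solves the $m$-sparse noisy parity problem with constant advantage in time $T\cdot\mathrm{poly}(k)$.*

The first two parts are unconditional. These instances satisfy the hypotheses of Theorem 6(a) with $\xi=1/8$, and their oracle is trivial. So the upper and lower bounds apply to the same problem.

Finally, we ask what the fairness of $h^*$ contributes. For constant $\rho$ and $\xi$, Theorem 6(a) runs in polynomial time. This fails when fairness is dropped, even if enough information remains to identify $h^*$.

**Theorem 8.** *Consider instances in which $\tilde D$ is given as a table of size $\mathrm{poly}(k)$, the class $\mathcal H$ contains all binary classifiers on that table, and $\eta\in\{1/4,3/4\}$. Assume every hypothesis of Theorem 6(a), with $\rho=1/9$ and $\xi=1/10$, except that $h^*$ is fully fair. Assume also that $\tilde D$ determines $h^*$, over all pipelines and all distributions with $\eta\in\{1/4,3/4\}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm recovers $h^*$ to error $\epsilon$ on these instances in time $\mathrm{poly}(k,1/\epsilon)$.*

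Both proofs are in Appendix A.5.

## 8 Impact Statement

These results support auditing intersections of a few attributes when bias is believed to accumulate across stages. They assume that the groups responsible for the bias are recorded, that true negatives are never relabeled as positives, and that the optimal classifier is fair. The bounds are asymptotic and worst-case, and do not prescribe an audit depth for any particular system.

## References

1. A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.
2. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
3. A. Blum, K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? FORC, 2020. arXiv:1912.01094.
4. H. Hunt, M. Marathe, V. Radhakrishnan, R. Stearns. The complexity of planar counting problems. SIAM J. Comput., 1998.
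5. M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
6. H. Jiang, O. Nachum. Identifying and correcting label bias in machine learning. AISTATS, 2020.
7. A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
8. M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. ICML, 2018.
9. M. Kim, C. Kern, S. Goldwasser, F. Kreuter, O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. PNAS, 2022.
10. A. Klivans, A. Sherstov. Lower bounds for agnostic learning via approximate rank. Computational Complexity, 2010.
11. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
12. S. Maity, D. Mukherjee, M. Yurochkin, Y. Sun. Does enforcing fairness mitigate biases caused by subpopulation shift? NeurIPS, 2021. arXiv:2011.03173.
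13. A. Mehrotra, B. Pradelski, N. Vishnoi. Selection in the presence of implicit bias: The advantage of intersectional constraints. FAccT, 2022.
14. H. Mhaskar, E. Saff. Where does the sup norm of a weighted polynomial live? Constructive Approximation, 1985.
15. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
16. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.
17. E. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
18. M. Sharma, A. Deshpande. How far can fairness constraints help recover from biased data? arXiv:2312.10396, 2023.
19. G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM, 2015.
20. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoretical Computer Science, 1986.
21. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
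22. F. Yang, M. Cisse, S. Koyejo. Fairness with overlapping groups. NeurIPS, 2020. arXiv:2006.13485.

## A Proofs

### A.1 Proof of Proposition 1

The first claim is the ratio of the two densities in (1).

On its target group, stage $t$ maps positive and negative masses $(m_1,m_0)$ to

$$\big(\beta_{p,t}(1-\nu_t)m_1,\ \beta_{n,t}m_0+\beta_{p,t}\nu_tm_1\big).$$

So it maps the odds $o$ to $c_to+g_t$. Composing these affine maps gives the formulas for $C$ and $F$. Finally,

$$\ell_t(a)=\sum_{u>t}a_{j_u}\ln\frac1{\beta_{p,u}(1-\nu_u)}-\sum_{u>t}a_{j_u}\ln\frac1{\beta_{n,u}}.$$

The first sum lies in $[0,\ln(1/\pi(a))]$. The second lies in $[0,\ln(1/s(a))]$, and it vanishes for one-sided pipelines. ∎

### A.2 Proofs for Section 4

For a function $P$ on the cells, define

$$\Lambda_P(h)=\tilde{\mathbb E}\big[(\tilde YP(A)-(1-\tilde Y))h\big]=\frac1N\,\mathbb E\Big[s\Big(\eta\,\frac{P-F}{C}-(1-\eta)\Big)h\Big].\tag{5}$$

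The second equality follows from (1). If $P\in V$ and $\mathbb E_+P=w$, then the definition of $V$-fairness gives

$$J_w(h)=\Lambda_P(h)\qquad\text{for every $V$-fair }h.\tag{6}$$

**Proof of Theorem 2.**

*Sufficiency.* By (2), $(P-F)/C\in(1/R,R)$. So the coefficient of $h$ in (5) is positive where $\eta\ge1-\delta$ and negative where $\eta\le\delta$. Hence $h^*$ is the unique maximizer of $\Lambda_P$ over all classifiers. Since $h^*$ is $V$-fair, (6) shows that $V$ recovers it.

*Necessity.* Suppose (2) has no solution. Then the open box $\{Q:F+C/R<Q<F+RC\}$ is disjoint from the affine space $\{P\in V:\mathbb E_+P=1\}$. So there is a nonzero function $\psi$ on the cells such that

$$\mathbb E_+[\psi Q]\le\mathbb E_+[\psi P]$$

for all $Q$ in the closed box and all $P$ in the affine space.

A linear functional that is bounded below on an affine space is constant on it. Taking $P=1$ shows that the constant is $\mathbb E_+\psi$. Taking $P=1+v-\mathbb E_+v$ then gives $\mathbb E_+[\psi v]=\mathbb E_+\psi\,\mathbb E_+v$ for all $v\in V$.

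For a small $t>0$, modify $h^*$ so that its true positive rate in cell $a$ changes by $t\psi(a)$:

- If $\psi(a)\ge0$, accept a suitable fraction of the region $h^*=0$. Its biased odds are $Q(a)=F(a)+RC(a)$.
- If $\psi(a)<0$, reject a suitable fraction of the region $h^*=1$. Its biased odds are $Q(a)=F(a)+C(a)/R$.

Both regions contain true positives, so this is possible. The resulting classifier $h$ differs from $h^*$ and is $V$-fair. Since $Q$ lies in the closed box,

$$J_1(h)-J_1(h^*)=t\,\Pr(\tilde Y=1)\,\mathbb E_+[\psi(1-Q)]\ge0.$$

Hence $V$ does not recover $h^*$. ∎

### A.3 Proofs for Section 5

**Lemma 9.** *Let $W>0$, $\xi\in(0,1)$ and $\sigma\in(0,1/2]$. Put*

$$q=\Big\lceil\tfrac12\Big(W+\sigma^{-1}\ln\tfrac1{\sigma\xi}\Big)\Big\rceil.$$

*There is a real polynomial $p$ of degree at most $(1+4\sigma)q+1$ such that $|p(x)-e^x|\le\xi e^x$ on $[0,W]$.*

**Proof.** Let $m=\lceil4q\sigma\rceil+1$ and $\Phi(z)=(1-z)^q/(1+z)^{q+m}$. For $x\ge0$, consider

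$$I(x)=\frac1{2\pi i}\int_{\mathrm{Re}\,z=\sigma}e^{xz}\,\Phi(z)\,\frac{dz}z .$$

The integrand is $O(|z|^{-2})$ in the half-plane $\mathrm{Re}\,z\le\sigma$, so we may close the contour to the left. The residue at $0$ is $1$. The pole at $-1$ has order $q+m$, so its residue has the form $-e^{-x}p(x)$ for a real polynomial $p$ of degree at most $q+m-1$. Thus $I(x)=1-e^{-x}p(x)$.

On the line of integration, put $G=|1+z|^2\ge1$. Then $|1-z|^2=G-4\sigma$. Using $1/G\ge1-\ln G$,

$$|\Phi(z)|=(1-4\sigma/G)^{q/2}G^{-m/2}\le e^{-2q\sigma/G}G^{-m/2}\le e^{-2q\sigma}G^{2q\sigma-m/2}\le \frac{e^{-2q\sigma}}{|z|}.$$

Therefore, for $x\le W$,

$$|I(x)|\le\frac{e^{\sigma(x-2q)}}{2\pi}\int_{\mathbb R}\frac{dy}{\sigma^2+y^2}=\frac{e^{\sigma(x-2q)}}{2\sigma}\le\xi.\qquad∎$$

Translating and rescaling $p$ gives the same conclusion on any interval of length $W$.

**Proof of Theorem 3.** Put $\xi_0=\xi/4$.

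*Step 1: approximate $F$ and $C$.* Apply Lemma 9 on $[-L,L]$ with $\sigma=1/2$ and relative error $\rho\xi_0$. In Proposition 1, replace each $e^{\ell_t}$ by $p(\ell_t)$. This gives polynomials $\hat F$ and $\hat C$ of degree at most $r=1+\deg p=O(L+\ln(1/\xi))$. All terms of $F$ are nonnegative, and $F/C=f/s\le1/\rho$. Hence, on every cell,

$$|\hat F-F|\le\xi_0C,\qquad|\hat C-C|\le\xi_0C.\tag{7}$$

For a one-sided pipeline, $s=1$ and so $F\le C$. Then relative error $\xi_0$ on $[0,L]$ is enough for (7). Taking $\sigma=L^{-1/2}$ gives $r=L/2+O(\sqrt L\ln(L/\xi))$.

*Step 2: correct the mean.* Let $P=\hat F+\hat\kappa\hat C$, where $\hat\kappa$ is chosen so that $\mathbb E_+P=w$. Recall that $\mathbb E_+[F+\kappa C]=w$. By (7), $\hat\kappa=(\kappa+e_1)/(1+e_2)$ for some $|e_1|,|e_2|\le\xi_0$. Thus $|\hat\kappa-\kappa|\le2\xi_0(1+\kappa)$, and

$$|P-F-\kappa C|\le\xi_0C+\kappa\xi_0C+2\xi_0(1+\kappa)(1+\xi_0)C\le\xi(1+\kappa)C.\tag{8}$$

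*Step 3: rewrite the objective.* Put $\Delta=\theta\eta\,(P-F-\kappa C)/C$. Then $|\Delta|\le\xi$ by (8). Multiplying (5) by $\theta N$ gives, for every classifier $h$,

$$\theta N\Lambda_P(h)=\mathbb E[s(\eta-\theta+\Delta)h].\tag{9}$$

Together with (6), this proves (4). ∎

**Proof of Corollary 4.** Both $h^*$ and $\tilde h$ are fair of order $r$, and $J_w(\tilde h)\ge J_w(h^*)$. With $\gamma=|\theta-1/2|+\xi$, equation (4) gives

$$0\ge\mathbb E[s(\eta-\theta+\Delta)(h^*-\tilde h)]\ge\mathbb E\big[s\,(|\eta-1/2|-\gamma)\,|h^*-\tilde h|\big].$$

In case (a), $|\eta-1/2|>\gamma$ almost surely, so $\tilde h=h^*$.

In case (b), the last integrand is at least $\rho\gamma|h^*-\tilde h|$ where $|\eta-1/2|>2\gamma$, and at least $-\gamma$ elsewhere. So the first region contributes at most $\rho^{-1}\Pr(|\eta-1/2|\le2\gamma)$ to $\mathbb E|\tilde h-h^*|$. The second region contributes at most its own probability. ∎

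**Lemma 10.** *Let $r\ge1$ be an integer and let $u>0$. Suppose a polynomial $p$ of degree at most $r$ satisfies $e^x/R\le p(x)\le Re^x$ on an interval of length $r(1+\cosh u)$. Then $r(\sinh u-u)\le2\ln R$.*

**Proof.** After translating and rescaling $p$, the interval is $[-r,r\cosh u]$. The function

$$g(z)=z^r\,p\big(r(z+1/z)/2\big)\,e^{-rz}$$

is entire. On the unit circle, $|g(z)|=p(x)e^{-x}\le R$, where $x=r\,\mathrm{Re}\,z$. The maximum principle at $z=e^{-u}$ gives

$$p(r\cosh u)\le R\exp(ru+re^{-u}).$$

Compare this with $p(r\cosh u)\ge e^{r\cosh u}/R$, and use $\cosh u-e^{-u}=\sinh u$. ∎

**Proof of Theorem 5.** Let $L=\ln(1/\rho)$ and $r=\lfloor(1/2-\gamma)L\rfloor$.

*Step 1: find a separating functional.* Write $L=r(1+\cosh u)$. Then $u$ is bounded away from zero in terms of $\gamma$. By Lemma 10, for large $L$ no polynomial of degree at most $r$ lies between $e^x/R$ and $Re^x$ on $[0,L]$.

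For all large $k$, the same is true on the grid $x_j=jL/k$, $1\le j\le k$. Otherwise we would have a sequence of such polynomials on finer and finer grids. They are uniformly bounded at $r+1$ well-separated nodes, so a subsequence converges. Its limit satisfies the bounds on all of $[0,L]$, a contradiction.

Strictly separate the compact box $\prod_j[e^{x_j}/R,Re^{x_j}]$ from the subspace of polynomial values. This gives $\psi\in\mathbb R^k$ such that

$$\sum_j\psi_j\,p(j)=0\quad\text{whenever }\deg p\le r,\qquad\sum_j\psi_jQ_j<0.\tag{10}$$

Here $Q_j=Re^{x_j}$ if $\psi_j>0$, and $Q_j=e^{x_j}/R$ otherwise.

*Step 2: define the instance.* Each group has one stage, with $\beta_p=e^{-L/k}$, $\beta_n=1$ and $\nu=0$. A cell of Hamming weight $j$ then has $\pi=e^{-x_j}\ge\rho$, $C=e^{x_j}$ and $F=0$.

Let $A=0$ with probability $1-\alpha$. Otherwise, choose $j$ with probability proportional to $|\psi_j|e^{x_j}$, and choose $A$ uniformly among vectors of weight $j$. Let $X$ be an independent uniform bit, and let $Y$ be $X$ flipped with probability $\delta$. Then $h^*=X$. We have $\kappa=\mathbb E\pi\in[1-\alpha,1]$, which gives property 1. The observed positive mass at weight $j\ge1$ is proportional to $|\psi_j|$.

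*Step 3: define the classifier.* Let $h=h^*$ on the cell $0$. At weight $j$, let $h=1$ if $\psi_j>0$, and let $h=(1-1/R)X$ if $\psi_j<0$. This gives property 3. It changes the true positive rate at weight $j$ by $\delta\,\mathrm{sign}(\psi_j)$, on a region whose biased odds are $Q_j$.

The average of any $v\in V_r$ over the vectors of weight $j$ is a polynomial in $j$ of degree at most $r$ [15]. So (10) gives $\mathbb E_+[(h-h^*)v]=0$ for all $v\in V_r$, including $v=1$. Hence $h$ is fair of order $r$. Finally, $J_1(h)-J_1(h^*)$ is a positive multiple of

$$\sum_j\psi_j(1-Q_j)=-\sum_j\psi_jQ_j>0.\qquad∎$$

### A.4 Proofs for Section 6

**Proof of Theorem 6.** Fix $w$ with $\kappa>0$, a slack $\xi$, and a tolerance $\epsilon'$. Let $r$, $P$ and $\Delta$ be as in the proof of Theorem 3. Put $M=(k+1)^r$ and $B=3(1+w)/\rho^2$. We have $F,C\le1/\rho$ and $\kappa\le w/\rho$. So (8) gives $|P|\le B$ and $|P-w|\le B$.

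*Step 1: the algorithm.* Let $\hat{\mathbb E}$ denote the sample average, and let $\hat J$ be the empirical version of $J_w$. On functions of the positive sample points, use the inner product $\langle v,v'\rangle=\hat{\mathbb E}[\tilde Yvv']$. Let $K$ be the unit ball of the subspace $\{v\in V_r:\langle v,1\rangle=0\}$. Consider the game with payoff

$$G(h,v)=\hat J(h)+B\langle v,h\rangle,\qquad h\in\mathcal H,\ v\in K.$$

The minimizing player runs projected online gradient descent on $K$ [21]. The maximizing player responds optimally, using one oracle call per round. The gradients have norm at most $B$, so the average regret is at most $\epsilon'/2$ after $O(B^2/\epsilon'^2)$ rounds. Let $\hat h$ be the average of the responses. Then

$$\min_{v\in K}G(\hat h,v)\ \ge\ \hat J(h^*)-B\max_{v\in K}\langle v,h^*\rangle-\epsilon'/2.\tag{11}$$

*Step 2: bound the right side of (11).* Let $\tau^*$ be the common true positive rate of $h^*$. Condition on all pairs $(A_i,\tilde Y_i)$. For the indices with $\tilde Y_i=1$, the variables $h^*(X_i,A_i)-\tau^*$ are independent, with mean zero and variance at most one. Expanding in an orthonormal basis of the subspace gives

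$$\mathbb E\Big[\max_{v\in K}\langle v,h^*\rangle^2\Big]\le M/n.$$

Also, $J_w(h^*)=\Lambda_P(h^*)$ by (6). By Markov's and Hoeffding's inequalities, with probability at least $0.95$ the right side of (11) is at least

$$\Lambda_P(h^*)-O\big(B\sqrt{M/n}\big)-\epsilon'/2.$$

*Step 3: bound the left side of (11).* Let $u=P-w$, so that $\tilde{\mathbb E}[\tilde Yu]=0$. Let $\hat u$ be $u$ minus its average over the positive sample points, or $0$ if there are none. Centering does not increase the norm, so $\hat u/B\in K$. Hence the left side of (11) is at most

$$\hat J(\hat h)+\langle\hat u,\hat h\rangle\le\hat{\mathbb E}\big[(\tilde YP-(1-\tilde Y))\hat h\big]+\big|\hat{\mathbb E}[\tilde Yu]\big|.$$

The function $P$ is bounded and does not depend on the sample. We apply VC uniform convergence with the contraction principle [11] to the first term, and Hoeffding's inequality to the second. With probability at least $0.95$, their sum is at most $\Lambda_P(\hat h)+O(B\sqrt{d/n})$.

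Thus $n=O(B^2(d+M)/\epsilon'^2)$ samples give $\Lambda_P(h^*)-\Lambda_P(\hat h)\le\epsilon'$. By (9) and $\theta N\le1$,

$$\mathbb E[s(\eta-\theta+\Delta)(h^*-\hat h)]\le\epsilon'.\tag{12}$$

*Step 4: conclude.* For (a), take $w=1$ and $\epsilon'=\rho\xi\epsilon$. The integrand in (12) is at least $\rho\xi|h^*-\hat h|$, which proves the claim.

For (b), take $\xi=\epsilon'=\rho\epsilon/6$. The quantity $\kappa$ is an affine function of $w$ with slope at most $1/\rho$. It equals $1$ at

$$w=\frac{\mathbb E[(s+f)\eta]}{\mathbb E[\pi\eta]}\le\frac2\rho.$$

Run the algorithm for every positive multiple $w$ of $\rho\xi$ up to $3/\rho$. One of these values has $|\kappa-1|\le\xi$, and so $|\theta-1/2|\le\xi$. For that value, (12) gives

$$\mathbb E[s(\eta-1/2)(h^*-\hat h)]\le\epsilon'+2\xi=\rho\epsilon/2.$$

The integrand is nonnegative and $s\ge\rho$. So the excess error $\mathbb E[(2\eta-1)(h^*-\hat h)]$ is at most $\epsilon$. ∎

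**Remark.** The algorithm tolerates approximate fairness. Suppose the true positive rates of $h^*$ in all cells are within $\zeta$ of a common value. Then each estimate in Step 2 changes by at most $B\zeta$, and (12) holds with $\epsilon'+2B\zeta$ in place of $\epsilon'$.

### A.5 Proofs for Section 7

For $a\in\{0,1\}^k$, we use the $2k$ groups $\{a_i=1\}$ and $\{a_i=0\}$. A stage can be applied to everyone by applying it to a group and then to its complement.

**Lemma 11.** *Let $|S|=m\ge1$ and $\lambda=45^{-m}/16$. There is an $e^{-11m}$-bounded pipeline for which $\pi$ is constant, $C=\lambda$, and $F=1-\lambda+8\lambda\chi_S$.*

**Proof.** Write the odds as $1+u$. Suppose that $c\in(0,1]$ and that $g=1-c+t$ lies in $[0,1]$. The stage with

$$\beta_p=1,\qquad\nu=\frac{g}{1+g},\qquad\beta_n=\frac{c}{1+g}$$

maps $u$ to $cu+t$. It leaves a positive example intact with probability $1/(1+g)\ge e^{-g}$. We use such stages to evaluate a polynomial by Horner's rule.

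Put $z_j=e^{-j/m}/2$ for $0\le j\le m$. Let $\sum_{i=0}^m t_iz^i$ be the polynomial that takes the value $8\lambda(-1)^j$ at $z_j$. We have $|z_i-z_j|\ge|i-j|/(2em)$. So the Lagrange interpolation formula gives

$$\sum_i|t_i|\le8\lambda\sum_{j=0}^m\frac{(3/2)^m(2em)^m}{j!\,(m-j)!}=8\lambda\,\frac{(6em)^m}{m!}\le8\lambda(6e^2)^m\le\frac12.$$

Let $j=\sum_{l\in S}a_l$. The pipeline has four parts.

1. Apply $u\mapsto c_0u$ to everyone, where $c_0=2^{m+1}e^m\lambda\le1$.
2. For each $l\in S$, apply $u\mapsto e^{-1/m}u$ to the group $\{a_l=0\}$, and do so $m$ times. In total this multiplies $u$ by $e^{-(m-j)}$.
3. Apply $u\mapsto u/2+t_m$ to everyone.
4. For $i=m-1,\dots,0$, first apply $u\mapsto e^{-1/m}u$ to each group $\{a_l=1\}$ with $l\in S$. Then apply $u\mapsto u/2+t_i$ to everyone. Round $i$ maps $u$ to $z_ju+t_i$.

The composite map is

$$u\mapsto \tfrac12c_0e^{-(m-j)}z_j^m\,u+\sum_it_iz_j^i=\lambda u+8\lambda\chi_S(a).$$

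This gives the stated $C$ and $F$.

Every individual meets exactly $m^2$ stages of the form $u\mapsto e^{-1/m}u$, each with $g\le1/m$. Every individual also meets the same $m+2$ other stages. Hence $\pi$ is constant and at least $e^{-2m-2}$. Finally, $s=\lambda\pi\ge e^{-11m}$. ∎

**Proof of Theorem 7.** Instance $(1,S)$ uses the pipeline of Lemma 11 and the following distribution. The vector $a$ is uniform. The features are two bits, independent given $a$, with

$$\Pr(X_1=1\mid a)=\tfrac14,\qquad\Pr(X_2=1\mid a)=\tfrac12\big(1-\tfrac16\chi_S(a)\big).$$

The label $Y$ is $X_1$ flipped with probability $1/4$, so $h^*=X_1$. Instance $(2,S)$ exchanges the two features. The hypothesis class is $\{X_1,X_2\}$. These are Blum–Stangl distributions. Since $\chi_S$ has mean zero and is independent of $\eta$, we have $\kappa=1$ and $\theta=1/2$.

*Part 1.* By Theorem 2, for each $S$ some $P\in V$ lies between $F+\lambda/3$ and $F+3\lambda$. Then the function $(P-1-2\lambda/3)/(8\lambda)$ belongs to $V$ and is within $1/6$ of $\chi_S$ everywhere. So, under the uniform measure, the projection of $\chi_S$ onto $V$ has squared norm at least $35/36$. The parities are orthonormal, so these squared norms sum to at most $\dim V$.

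*The observed distribution.* Put $\sigma_i=2x_i-1$. In instance $(1,S)$, we have $\Pr(X_1=x_1,Y=1)=3/16$ for both values of $x_1$. The true odds are $5/3-4\sigma_1/3$. Up to a common constant, the masses of $(x,a,1)$ and $(x,a,0)$ under $\tilde D$ are therefore

$$1-\tfrac16\sigma_2\chi_S\qquad\text{and}\qquad\big(1-\tfrac16\sigma_2\chi_S\big)\big(1+\tfrac23\lambda-\tfrac43\lambda\sigma_1+8\lambda\chi_S\big).$$

Using $\chi_S^2=1$, write these masses as $\mu(x,y)+\chi_S(a)\mu'(x,y)$. Then

$$\mu(x,1)=1,\qquad\mu(x,0)=1+\tfrac23\lambda-\tfrac43\lambda(\sigma_1+\sigma_2).$$

Since $\lambda\le1/720$, we have $1/2\le\mu\le2$ and $|\mu'|\le\mu/2$. The function $\mu$ is symmetric in the two features. So the distribution $\bar D$ with masses proportional to $\mu$ is the same for all instances.

We will also use the following fact. In each instance, the law of $(X,a)$ under $D$ has density at least $5/12$ with respect to the uniform measure. So a successful output for instance $(i,S)$ is within $0.12$ of $X_i$ in uniform $L_1$ distance, and at least $0.38$ from the other feature. It therefore identifies $i$.

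*Part 2.* Take a query $\phi$ with $|\phi|\le1$, and fix $i$. The difference between its expectations in instance $(i,S)$ and under $\bar D$ is the Fourier coefficient at $S$ of a function of $a$ that is bounded by $1$ and does not depend on $S$. By Parseval's identity, this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $S$.

Choose $(i,S)$ uniformly, and consider the run in which all $Q$ queries are answered according to $\bar D$. Its output is independent of $i$. Its answers are all valid except with probability at most $Q\tau^{-2}/\binom km$. Hence

$$\frac23\le\frac12+\frac{Q}{\tau^2\binom km}.$$

*Part 3.* Given a parity sample $(a,b)$, emit $(x,a,y)$ with probability

$$\frac{\mu(x,y)+2b\,\mu'(x,y)}{32}$$

for each of the eight pairs $(x,y)$, and otherwise discard the sample. These probabilities are nonnegative and sum to at most one. A sample is emitted with probability at least $1/8$.

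If $\mathbb E[b\mid a]=\chi_S(a)/2$, the emitted samples follow $\tilde D$ for instance $(1,S)$. If $\mathbb E[b\mid a]=0$, they follow $\bar D$.

Choose $i\in\{1,2\}$ uniformly, and exchange the features if $i=2$. Run the algorithm with a time limit of $T$. Use a constant number of uniform points to decide which feature is closer to $\hat h$, guessing at random if the time limit is exceeded. Accept if the answer is $i$. In the parity case we accept with probability at least $0.65$. In the other case the input is independent of $i$, so we accept with probability $1/2$. ∎

**Proof of Theorem 8.** An instance of positive one-in-three SAT is a set of triples of variables. It asks for an assignment with exactly one true variable in each triple. There is a reduction from 3SAT to this problem that preserves the number of solutions [4]. By [20], no randomized polynomial-time algorithm finds the solution of instances that have exactly one, unless $\mathrm{NP}=\mathrm{RP}$.

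Take such an instance on $k$ variables. Each variable occurs in some triple, since the solution is unique. Create one group for each variable, and let $e_j$ be the $j$th unit vector. Define $\tilde D$ on the following points:

- In the cell $0$, two points of equal mass, with odds $1/3$ and $3$. Together they have mass $0.99$.
- In each cell $e_j$, one point with odds $3$.
- For each triple $\{i,j,l\}$, two points in the cell $e_i+e_j+e_l$, with odds $3$ and $27$.

The points outside the cell $0$ share the remaining mass equally. This table is computable from the formula.

*Existence.* Let $z$ be the solution. Give group $j$ one stage, with $\beta_p=9^{-z_j}$, $\beta_n=1$ and $\nu=0$. Set $h^*=z_j$ on the point in cell $e_j$. In every other cell, let $h^*$ accept only the point with smaller odds. Let $\eta$ be $3/4$ where $h^*=1$ and $1/4$ elsewhere. Give each point a true mass proportional to its observed mass divided by its survival probability. This produces $\tilde D$, and the pipeline is $1/9$-bounded.

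The cell $0$ has observed positive mass $0.495$. The other cells have at most $0.01$ in total, and undoing the bias multiplies this by at most $9$. So $0.495/0.585\le\kappa\le1$, and $\theta\in[0.5,0.55]$, as required.

*Uniqueness.* Consider any pipeline and any distribution with $\eta\in\{1/4,3/4\}$ that produce $\tilde D$. In the cell of a triple, $F+C/3=3$ and $F+3C=27$. Hence $C=9$ and $F=0$. By Proposition 1, no stage flips labels.

The cell $e_j$ then forces $C(e_j)=9^{z'_j}$, where $z'_j$ is the value of the Bayes optimal classifier on its point. Since $C$ is multiplicative across groups, each triple contains exactly one $j$ with $z'_j=1$. Hence $z'=z$. In the remaining cells, the order of the odds determines $h^*$.

Every point has mass at least $1/\mathrm{poly}(k)$ under $D$. So recovery to a sufficiently small error $\epsilon=1/\mathrm{poly}(k)$ reveals $z$. ∎
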